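# Sample Reuse in Distribution-Specific Agnostic Boosting Is All or Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Agnostic boosting can work by relabeling examples, so its weak learner need only succeed on one marginal distribution. It can also reuse samples across rounds: Ghai and Singh showed that this lowers the sample complexity from $(\log|\mathcal B|)/\gamma^4\varepsilon^4$ to $(\log|\mathcal B|)/\gamma^3\varepsilon^3$, for edge $\gamma$, excess error $\varepsilon$ and base class $\mathcal B$. We ask whether both benefits can be had together, and find a threshold in the number of weak learner calls.

Suppose the weak learner works on one marginal and uses $m\gtrsim1/\gamma^2\varepsilon^2$ samples. A black-box booster making at most $e^{c\varepsilon m}$ calls needs $\widetilde\Omega(m/\gamma^2\varepsilon^2)$ samples in the worst case, which is the cost of drawing fresh data in every round. This holds for $m=\Theta((\log|\mathcal B|)/\gamma^2\varepsilon^2)$, so the quartic bound of Kalai and Kanade is optimal up to logarithms. With a large base class, it also holds for labels alone under a known uniform marginal. In contrast, with $e^{O(\varepsilon m)}$ calls, all on randomly labeled data, $\widetilde O(m/\gamma^2)$ samples suffice for every base class. This bound is also optimal up to logarithms.

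## 1 Introduction

Many learning algorithms come with a guarantee for only one distribution of features. Classical boosting (Schapire, 1990) cannot use them, because it reweights examples and so changes that distribution. In the agnostic setting there is an alternative. A booster can direct the weak learner by corrupting labels while leaving the features alone.

**Boosting by relabeling.** Kalai and Kanade (2009) and Feldman (2010) built *distribution-specific* boosters on this idea. The weak learner must attain a $\gamma$ fraction of the best correlation in a class $\mathcal H$, up to a tolerance of order $\gamma\varepsilon$, for every labeling of one fixed marginal. Suppose this takes $m$ samples. The booster of Kalai and Kanade runs for about $1/\gamma^2\varepsilon^2$ rounds on fresh data, and so uses about $m/\gamma^2\varepsilon^2$ samples. For the typical value $m\approx(\log|\mathcal B|)/\gamma^2\varepsilon^2$, this is quartic in $1/\gamma\varepsilon$.

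**Boosting with sample reuse.** Ghai and Singh (2024) obtained a cubic bound by recycling examples between rounds. Their theorems assume a weak learner for all distributions. They remark, however, that their algorithm only relabels and therefore belongs to the distribution-specific framework. Ghai and Singh (2025) make a similar remark. But a recycled example has already influenced the labels it is about to receive, and a guarantee for independent samples says nothing about such data. *How much can reuse save when the weak learner really is distribution-specific?*

We show that it saves at most logarithmic factors unless the booster makes exponentially many calls. Once the logarithm of the number of calls exceeds a constant times $\varepsilon m$, it saves the whole factor $1/\varepsilon^2$, up to logarithms, and further calls do not help.

| | Weak learner works on | Calls | Samples |
|---|---|---|---|
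| Ghai and Singh (2024) | all marginals | $d/\gamma^2\varepsilon^2$ | $d/\gamma^3\varepsilon^3$ |
| da Cunha et al. (2025, 2026) | all marginals | exponential | $d/\gamma^2\varepsilon^2$ |
| Kalai and Kanade (2009) | one marginal | $1/\gamma^2\varepsilon^2$ | $d/\gamma^4\varepsilon^4$ |
| **Theorem 2(a)**, lower bound | one marginal | at most $e^{c\varepsilon m}$ | $d/\gamma^4\varepsilon^4$ |
| **Theorem 3**, upper bound | one marginal | $e^{C\varepsilon m}$ | $d/\gamma^4\varepsilon^2$ |
| **Theorem 2(b)**, lower bound | one marginal | unlimited | $d/\gamma^4\varepsilon^2$ |

*Table 1: The cost of excess error $\varepsilon$, without logarithmic factors. Here $d=\log|\mathcal B|$ and $m\approx d/\gamma^2\varepsilon^2$.*

### 1.1 Contributions and technical innovations

**Contribution 1: Fresh samples are optimal for efficient boosters.** Theorem 2(a) gives a quartic lower bound that counts labeled and unlabeled examples together. The hard weak learner is deterministic, keeps no state between calls, and has the usual sample complexity at every tolerance. It cannot recognize a reused example. Instead, it selects among hypotheses made available by rare points in its input, so a small pool of data reaches few hypotheses however it is relabeled.

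**Contribution 2: A booster that locates the threshold.** Theorem 3 uses $\widetilde O(m/\gamma^2)$ samples and $e^{O(\varepsilon m)}$ calls, with no assumption on the base class. To our knowledge, the best previous bound in this generality was $\widetilde O(m/\gamma^2\varepsilon^2)$, even with unlimited calls. The idea is that an agnostic weak learner responds to a very faint signal, and a faint signal is cheap to guess. Theorem 2(b) gives a matching lower bound. When $\gamma\ll\varepsilon$, it excludes the cubic rate for any number of calls.

**Contribution 3: Extension to known marginals.** Theorem 5 shows that the overhead $1/\gamma^2\varepsilon^2$ persists for *labeled* examples when the marginal is uniform on the hypercube and unlabeled data are free.

## 2 Related work

For weak learners that work on all marginals, da Cunha et al. (2025) determined the sample complexity up to logarithms in terms of the base class, and da Cunha et al. (2026) reduced the running time. Their guarantees invoke the weak learner on empirical distributions. Distribution-specific boosting is used by Kothari and Livni (2018) to relate learning to refutation. Prairie and Tan (2026) obtain a realizable version for classes closed under XOR.

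The closest lower bound is that of Blanc et al. (2024), who show that realizable smooth boosting has sample overhead $\widetilde\Theta(1/\gamma^2)$ at constant accuracy. Their bound holds for any number of calls. The further factor $1/\varepsilon^2$ proved here necessarily depends on a limit on calls. Like their construction, our Theorem 5 exploits a class with many parameters that can be weakly learned from far fewer samples.

Several of our tools have precedents. Weak hypotheses that are noisy copies of the target go back to Freund (1995). Oracles that withhold information from uninformed queries appear in Diakonikolas et al. (2021), Karbasi and Larsen (2024) and Okoroafor (2026). Building a cover by running a learner on many labelings is the approach of Benedek and Itai (1991) and Hopkins et al. (2022), which da Cunha et al. (2025) apply to boosting. Our upper bound also uses boosting at a fixed density (Barak et al., 2009) and chaining with empirical distances (Audibert and Bousquet, 2007).

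## 3 Problem setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$ with feature marginal $\mu$. For a classifier $h$, write $\operatorname{corr}_{\mathcal D}(h)=\mathbb E[yh(x)]$. A classifier $g$ is *$\varepsilon$-optimal* if $\operatorname{corr}_{\mathcal D}(g)\ge\sup_{h\in\mathcal H}\operatorname{corr}_{\mathcal D}(h)-\varepsilon$.

**Definition 1 (Distribution-specific weak learner).** An algorithm $\mathcal W$ mapping labeled sequences to a base class $\mathcal B$ is a *$(\gamma,\varepsilon_0,\delta_0,m)$-weak learner for $\mathcal H$ on $\mu$* if the following holds for every $\mathcal D'$ with feature marginal $\mu$. On $m$ IID examples from $\mathcal D'$, with probability at least $1-\delta_0$, its output $b$ satisfies
$$\operatorname{corr}_{\mathcal D'}(b)\ge\gamma\sup_{h\in\mathcal H}\operatorname{corr}_{\mathcal D'}(h)-\varepsilon_0 .$$

A *booster* is a randomized algorithm that knows $\mathcal X$ and the numerical parameters, and receives $n$ IID examples from $\mathcal D$. It may call $\mathcal W$ adaptively on arbitrary finite labeled sequences, including ones with repeated or invented points. It sees the full truth table of each answer, has unlimited computation, and outputs any classifier after finitely many calls. It is not told $\mathcal H$ or $\mathcal B$. Except in Theorem 5, it is not told $\mu$, and unlabeled examples count toward $n$.

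## 4 The algorithm and main results

**Notations.** We set $\operatorname{sign}(0)=1$ and write $\mathbf 1$ for the constant classifier $+1$. Given $\gamma,\varepsilon,\delta$ and $m$, define
$$\kappa=\frac{\varepsilon}{20},\qquad J=\Big\lfloor\log_2\frac1{2\kappa}\Big\rfloor,\qquad \rho_j=2^{-j},\qquad \lambda_j=\frac{\kappa}{J\rho_j},\qquad R_j=\big\lceil9e^{16m\kappa^2/\rho_j}\big\rceil,$$
$$T=\Big\lceil\frac{17\ln(e/\rho_J)}{\gamma^2}\Big\rceil,\qquad k=\max\Big\{14T,\Big\lceil56\ln\frac{3J}{\delta}\Big\rceil\Big\},\qquad n_0=\Big\lceil16kJ^2m+\frac{4kJ}{\kappa^2}\Big\rceil .$$
Note that $2\kappa\le\rho_J<4\kappa$.

> **Algorithm 1: Agnostic boosting from random labels**
>
> 1. Draw $k$ blocks of $m$ unlabeled examples each.
> 2. For each $t\in[k]$ and $i\in[R_J]$, label block $t$ by fresh fair coins and call $\mathcal W$ on it. Let $b_{t,i}$ be the answer.
> 3. Let $\mathcal G_0=\{\mathbf 1\}$. For $j\in[J]$, let $\mathcal G_j=\{\operatorname{sign}(\sum_{t\in I}b_{t,i_t}):I\subseteq[k],\ i_t\in[R_j]\}$.
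> 4. Draw $n_0$ labeled examples, and let $\widehat{\mathbb E}$ denote the average over them.
> 5. Find $(g_0,\dots,g_J)\in\mathcal G_0\times\dots\times\mathcal G_J$ maximizing the following score, and output $g_J$:
> $$\widehat{\mathbb E}\Big[y\,(g_J(x)-1)-2\sum_{j=1}^J\lambda_j\,\mathbb I\{g_j(x)\ne g_{j-1}(x)\}\Big].$$

**Description of the algorithm.** The weak learner never sees a true label. Its answers define nested families of majority votes, and $\mathcal G_j$ is meant to contain a classifier within distance $\rho_j$ of a near-optimal hypothesis. The true labels select a sequence of refinements, with a penalty on the amount each refinement changes.

### 4.1 Main results

Fix an integer $r\ge3$ and a number $d$. Call an instance $(\mathcal D,\mathcal H,\mathcal B,\mathcal W)$ *standard* if $\ln|\mathcal B|\le d$ and, for every $s\ge1$, $\mathcal W$ is a $(\gamma,15\sqrt{d/s},4e^{-r},s)$-weak learner for $\mathcal H$ on $\mu$.

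**Theorem 2 (Lower bounds).** *There are absolute constants $c,\varepsilon_*>0$ with the following property. Let $0<\gamma\le1/2$, $0<\varepsilon\le\varepsilon_*$ and $d\ge5r\ln(r/\gamma\varepsilon)$. There is a domain $\mathcal X$ such that every booster that*

*(a) uses $n\le\dfrac{c\,d}{\gamma^4\varepsilon^4\ln(1/\varepsilon)}$ examples and at most $\exp\Big(\dfrac{d}{200\gamma^2\varepsilon}\Big)$ calls, or*

*(b) uses $n\le\dfrac{c\,d\ln(1/\varepsilon)}{\gamma^4\varepsilon^2}$ examples and any number of calls,*

*fails, on some standard instance, to output an $\varepsilon$-optimal classifier with probability at least $0.9$.*

**Theorem 3 (Upper bound).** *Let $\gamma\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$, and let $\mathcal W$ be a $(\gamma,\gamma\varepsilon/20,1/3,m)$-weak learner for $\mathcal H$ on $\mu$ with an arbitrary base class. Algorithm 1 outputs an $\varepsilon$-optimal classifier with probability at least $1-\delta$. It makes at most $10ke^{\varepsilon m}$ calls and uses*
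$$O\Big(k\Big(m\log^2\frac1\varepsilon+\frac{\log(1/\varepsilon)}{\varepsilon^2}\Big)\Big)\ \text{ examples, where }\ k=O\Big(\frac{\log(1/\varepsilon)}{\gamma^2}+\log\frac1\delta\Big).$$
*If $\mathcal B$ is finite, a variant with the same calls uses $O\big(k(m+\varepsilon^{-2}\ln(|\mathcal B|+1))\big)$ examples.*

For comparison, Kalai and Kanade (2009) reach $\varepsilon$-optimality under Definition 1, with tolerance of order $\gamma\varepsilon$, using $\widetilde O(1/\gamma^2\varepsilon^2)$ calls and $m+\widetilde O(1/\gamma^2\varepsilon^2)$ fresh examples per call. This includes the correction in Appendix A of Ghai and Singh (2024), and the usual repetition and validation to reduce $\delta_0$. A standard weak learner reaches such a tolerance with $O(d/\gamma^2\varepsilon^2)$ examples. The three results combine as follows.

**Corollary 4 (The threshold).** *Take parameters as in Theorem 2, and put $m=d/\gamma^2\varepsilon^2$. For absolute constants $c',C'>0$, the number of examples needed to succeed with probability $2/3$ on all standard instances, with a budget of $Q$ calls, is*
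$$\widetilde\Theta\Big(\frac{m}{\gamma^2\varepsilon^2}\Big)\ \text{ if }\ \frac{\operatorname{polylog}(1/\gamma\varepsilon)}{\gamma^2\varepsilon^2}\le Q\le e^{c'\varepsilon m},\qquad\qquad \Theta\Big(\frac{m\log(1/\varepsilon)}{\gamma^2}\Big)\ \text{ if }\ Q\ge e^{C'\varepsilon m}.$$

### 4.2 Extension to known marginals

**Theorem 5 (Lower bound on labels).** *There are absolute constants $c,C,\varepsilon_*>0$ with the following property. Let $0<\gamma\le1/2$ and $0<\varepsilon\le\varepsilon_*$, and let $m\ge C/\gamma^2\varepsilon^2$ be even. There is an $N$ such that the following holds for $\mu$ uniform on $\{\pm1\}^N$. Suppose a booster knows $\mu$, makes at most $\exp(c\varepsilon m/\ln(1/\varepsilon))$ calls, and uses at most*
$$\frac{c\,m}{\gamma^2\varepsilon^2\ln^5(1/\gamma\varepsilon)}$$
*labeled examples. Then on some instance with a $(\gamma,\gamma\varepsilon/20,1/3,m)$-weak learner on $\mu$, it fails to output an $\varepsilon$-optimal classifier with probability at least $0.9$.*

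## 5 Sketch of the analysis

This section gives intuition only. The proofs are in the appendix.

**Why efficient boosters cannot reuse samples (Theorem 2).** Let a fifth of the labels be negative. Let the best hypothesis $h^*$ equal $+1$ except on a hidden set of negative points of mass about $\varepsilon$. Against a labeling that knows nothing of this set, $h^*$ behaves like its conditional mean given the true labels. The weak learner can therefore answer with a random classifier whose mean shifts by only about $\gamma\varepsilon$ with the true label.

About $1/\gamma^2\varepsilon^2$ independent answers of this kind are needed to improve on $\mathbf 1$. Each is tied to rare points, and a new one costs about $m$ examples. To force a better answer, the booster must guess labels that correlate with the hidden set. That set contains about $\varepsilon m$ of the input points, so a guess succeeds with probability $e^{-\Omega(\varepsilon m)}$.

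**Why random labels suffice (Theorem 3).** A booster that knew $h^*$ could approximate it to distance $\rho$ in about $\log(1/\rho)/\gamma^2$ rounds, using weights $w\in[0,1]$ of mean $\rho$. The weak learner already responds to labels with mean about $(\varepsilon/\rho)wh^*$. On $m$ points, fair coins imitate these labels with probability about $e^{-m\varepsilon^2/\rho}$. Taking $\rho\approx\varepsilon$ gives the number of calls.

The same calculation gives $\ln|\mathcal G_j|\lesssim km\varepsilon^2/\rho_j$. A refinement at level $j$ changes only about a $\rho_j$ fraction of the predictions. Its estimation error is thus about $\sqrt{\rho_j\ln|\mathcal G_j|/n_0}\approx\varepsilon\sqrt{km/n_0}$ at every level, and $n_0\approx km$ suffices up to logarithms.

## 6 Conclusion

For distribution-specific weak learners, the sample overhead of agnostic boosting is $\widetilde\Theta(1/\gamma^2\varepsilon^2)$ below an exponential threshold on calls and $\widetilde\Theta(1/\gamma^2)$ above it. Efficient reuse therefore needs more from the weak learner than Definition 1 provides. We leave open the label complexity of efficient boosting when the marginal is known and the base class is also small.

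# Appendix

**Limitations.** The lower bounds concern black-box boosters and adversarially built weak learners. A particular weak learner may well tolerate reuse. Algorithm 1 is inefficient, as Theorem 2(a) shows it must be. Logarithmic gaps remain, except in the second regime of Corollary 4.

**Organization of the appendix.** Appendix A explains how our results bear on those of Ghai and Singh. Appendices B, C and D prove Theorems 2, 3 and 5.

## A The marginal in Ghai and Singh (2024)

Their algorithm gives the weak learner $m$ draws from a distribution $\mathcal D_t$ supported on stored examples. After averaging over those examples, each draw has feature marginal $\mu$, but the draws are dependent. After conditioning on the past, the draws are IID, but their marginal is not $\mu$. Definition 1 requires both properties at once.

Their analysis applies the weak learning guarantee to $\mathcal D_t$. Their definition permits this, since it covers all distributions, so we do not contradict their theorems. Theorem 2(a) shows that the cubic rate cannot be extended to distribution-specific weak learners, by their algorithm or by any other efficient booster. The same applies to the cubic bound on labeled plus unlabeled examples in Ghai and Singh (2025).

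## B Proofs for the lower bounds

Write $\ell=\ln(1/\varepsilon)$ and take $c=e^{-8}/3200$. Set $(\nu,\alpha)=(1/5,10\varepsilon)$ for part (a) and $(\nu,\alpha)=(2\varepsilon,1)$ for part (b). In both cases $\nu\alpha=2\varepsilon$. Also set
$$K=\Big\lceil\frac{4r}{\gamma^4\varepsilon^4}\Big\rceil,\qquad p=\frac{4\gamma^2\varepsilon^2}{d},\qquad p_0=\frac{\gamma^4\varepsilon^4}{d},\qquad q=\frac d{\gamma^2\varepsilon}.$$
Throughout, $\varepsilon_*$ is a sufficiently small constant, and $N$ is sufficiently large in terms of $\gamma,\varepsilon,r,d$.

**The random functions.** Let $V=[r]\times[N]$, with *cells* $V_j=\{j\}\times[N]$. Independently for each $v\in V$, draw the following signs.

- The label $y(v)$ is $-1$ with probability $\nu$.
- If $y(v)=1$, then $h^*(v)=1$. Otherwise $h^*(v)=-1$ with probability $\alpha$. Put $h^\circ(v)=\mathbb E[h^*(v)\mid y(v)]\in\{1,1-2\alpha\}$ and $\psi=h^*-h^\circ$.
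- Given $y(v)$ and $h^*(v)$, the signs $a_1(v),\dots,a_K(v)$ are independent with mean $\gamma h^\circ(v)$.

Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_j$ be the inner products for the uniform distributions on $V$ and $V_j$. Put $\xi_i=a_i-\gamma h^\circ$. Call the draw *regular* if, in every cell, the averages of $1-h^*$ and $1-h^\circ$ lie in $[3\varepsilon,5\varepsilon]$ and the matrix $(\langle\xi_i,\xi_{i'}\rangle_j)_{i,i'}$ has operator norm at most $2$. The two averages have mean $4\varepsilon$, and the mean of the matrix is diagonal with entries at most $1$. By the law of large numbers, the draw is regular with probability at least $0.99$.

**The distribution.** Let $\mathcal X=V\times[0,1]$. Draw *passwords* $\pi_0$ and $\pi_{j,i}$, for $j\in[r]$ and $i\in[K]$, independently and uniformly from $[0,1]$. Almost surely they are distinct and nonzero.

Under $\mu$, a point $(v,u)$ has $v$ uniform and $u$ independent of $v$. The coordinate $u$ equals $\pi_0$ with probability $p_0$, equals each $\pi_{j,i}$ with probability $p/K$, and is $0$ otherwise. This is possible since $rp+p_0\le1$. The label under $\mathcal D$ is $y(v)$. We view functions on $V$ as classifiers that ignore $u$, and take $\mathcal H=\{h^*\}$.

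**The weak learner.** An input $(v_t,u_t,\hat y_t)_{t\le s}$ *raises the alarm* if the $v_t$ are distinct and
$$\sum_{t\le s}\hat y_t\psi(v_t)\ge\tau_s:=\frac{\sqrt{ds}}\gamma+q .$$
The *candidates* are the classifiers that, on each cell $V_j$, equal $+1$, $-1$, or some $a_i$ whose password $\pi_{j,i}$ occurs in the input. In addition, $h^*$ is a candidate if the alarm is raised or $\pi_0$ occurs. The learner $\mathcal W$ returns a candidate of maximum empirical correlation, breaking ties by a fixed order on the indices.

The class $\mathcal B$ of all possible candidates has size at most $(K+2)^r+1\le(r/\gamma\varepsilon)^{5r}\le e^d$.

**Proof of Theorem 2.** We use three lemmas, proved below.

**Lemma 6.** *Every regular draw gives a standard instance.*

Let $S$ be the booster's sample. In the *blind run*, the booster's calls are answered by a modified learner that ignores all passwords absent from $S$ and never makes $h^*$ a candidate. Probabilities in the next two lemmas include the draw of the instance.

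**Lemma 7.** *The real and blind runs coincide with probability at least $0.98$.*

**Lemma 8.** *With probability at least $0.98$, the output $g$ of the blind run satisfies $\operatorname{corr}_{\mathcal D}(g)<\operatorname{corr}_{\mathcal D}(\mathbf 1)+2\varepsilon$.*

Since $h^*=-1$ only where $y=-1$, a regular draw has
$$\operatorname{corr}_{\mathcal D}(h^*)-\operatorname{corr}_{\mathcal D}(\mathbf 1)=\langle1-h^*,1\rangle\ge3\varepsilon .$$
So with probability at least $0.95$, the instance is standard and the real output is not $\varepsilon$-optimal. By averaging, some fixed standard instance has failure probability at least $0.9$. ∎

**Proof of Lemma 6.** Fix $s$ and a distribution $\mathcal D'$ with marginal $\mu$. Put $\zeta=\sqrt{d/s}$ and $f(v)=\mathbb E_{\mathcal D'}[\hat y\mid v]$, so that $\operatorname{corr}_{\mathcal D'}(b)=\langle b,f\rangle$ for $b\in\mathcal B$.

By Hoeffding's inequality and a union bound, all empirical correlations over $\mathcal B$ are within $2\zeta$ of their means, except with probability $2e^{-d}\le2e^{-r}$. It therefore suffices to show that, except with probability $2e^{-r}$, some candidate $b$ satisfies
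$$\langle b,f\rangle\ge\gamma\langle h^*,f\rangle-11\zeta.\tag{1}$$
This holds whenever $h^*$ is a candidate, because one of $\pm\mathbf 1$ has nonnegative correlation.

*Case A: $\zeta\ge\gamma\varepsilon$.* The better of $\pm\mathbf 1$ has correlation $|\langle1,f\rangle|\ge\gamma\langle1,f\rangle\ge\gamma\langle h^*,f\rangle-5\gamma\varepsilon$. This gives (1).

*Case B: $s\ge r/p_0$.* The password $\pi_0$ occurs, except with probability $e^{-r}$.

In the remaining cases, $\zeta<\gamma\varepsilon$ and $s<r/p_0$.

*Case C: $\langle\psi,f\rangle>5\zeta/\gamma$.* We have $\tau_s/s=\zeta/\gamma+\zeta^2/\gamma^2\varepsilon\le2\zeta/\gamma$. Since $|\psi|\le2$, Hoeffding's inequality shows that the sum defining the alarm falls below $\tau_s$ with probability at most $\exp(-9d/8\gamma^2)\le e^{-r}$. Some $v_t$ repeats with probability at most $(r/p_0)^2/N\le e^{-r}$. Outside these events, $h^*$ is a candidate.

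*Case D: $\langle\psi,f\rangle\le5\zeta/\gamma$.* Call $\pi_{j,i}$ *good* if $\langle\xi_i,f\rangle_j\ge-\zeta$. Regularity gives $\sum_i\langle\xi_i,f\rangle_j^2\le2$. Since $s<r/p_0$ implies $K\zeta^2\ge4$, at least half of the passwords of each cell are good.

Call a cell *unserved* if none of its good passwords occurs in the input. A fixed set of at least $r\zeta/\gamma\varepsilon$ cells is entirely unserved with probability at most
$$\exp\Big(-s\cdot\frac{r\zeta}{\gamma\varepsilon}\cdot\frac p2\Big)=\exp\Big(-\frac{2r\gamma\varepsilon}{\zeta}\Big)\le e^{-2r}.$$
There are at most $2^r$ such sets. So, except with probability $e^{-r}$, the fraction of unserved cells is less than $\zeta/\gamma\varepsilon$.

On a served cell, choose an $a_i$ whose password is good and occurs. Its correlation there is at least $\gamma\langle h^\circ,f\rangle_j-\zeta$. On an unserved cell, choose the better constant. As in Case A, its correlation there is at least $\gamma\langle h^\circ,f\rangle_j-5\gamma\varepsilon$. The resulting candidate has correlation at least
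$$\gamma\langle h^\circ,f\rangle-6\zeta\ge\gamma\langle h^*,f\rangle-11\zeta. \qquad ∎$$

**Proof of Lemma 7.** Let $\mathcal F$ be generated by the booster's coins, the sample $S$, the indices of the passwords in $S$, and the restrictions $a_i|_{V_j}$ for those $\pi_{j,i}$ in $S$. The blind run is $\mathcal F$-measurable. By induction on the calls, the two runs coincide unless one of three events occurs.

First, $\pi_0$ may occur in $S$. This has probability at most $np_0\le c<0.01$ in both parts.

Second, a query of the blind run may contain a password absent from $S$. Given $\mathcal F$, such passwords are still uniform on $[0,1]$, so this has probability zero.

Third, a query of the blind run may raise the alarm. In part (b) this is impossible, since $\psi=0$. In part (a), condition on $\mathcal F$ and the whole function $y$. The queries are then fixed. The values $\psi(v)$ are independent and centered, with $|\psi(v)|\le2$ and variance at most $4\alpha=40\varepsilon$. By Bernstein's inequality, a query with $s$ distinct values $v_t$ raises the alarm with probability at most
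$$\exp\Big(-\frac{\tau_s^2}{80\varepsilon s+4\tau_s/3}\Big)\le\exp\Big(-\min\Big\{\frac{\tau_s^2}{160\varepsilon s},\frac{3\tau_s}8\Big\}\Big)\le e^{-q/160}.$$
A union bound over at most $e^{q/200}$ queries gives $e^{-q/800}\le0.01$, since $q\ge1/\varepsilon_*$. ∎

**Proof of Lemma 8.** Let $\mathcal F^+$ be $\mathcal F$ together with all the passwords. Given $\mathcal F^+$, the labels $y(v)$ are independent. Let $\bar g(v)\in[-1,1]$ be the $\mu$-average of $g(v,u)$ over $u$, which is $\mathcal F^+$-measurable. Then
$$\operatorname{corr}_{\mathcal D}(g)-\operatorname{corr}_{\mathcal D}(\mathbf 1)=\frac1{|V|}\sum_v(\bar g(v)-1)\,y(v).$$
Given $\mathcal F^+$, this has variance at most $4/|V|$ and mean at most
$$\Gamma=\frac2{|V|}\sum_v\big(-\mathbb E[y(v)\mid\mathcal F^+]\big)_+ .$$
We will show that $\mathbb E\Gamma\le18\varepsilon^{3/2}+2n/|V|$. Markov's inequality then gives $\Gamma\le\varepsilon$ with probability at least $0.99$. Chebyshev's inequality shows that the deviation from the conditional mean is less than $\varepsilon$ with probability at least $0.99$. These two facts prove the lemma.

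Condition on the passwords and the features in $S$, which are independent of the random functions. Fix $v\in V_j$ that does not occur in $S$, and let $I=\{i:\pi_{j,i}\text{ occurs in }S\}$. The only information about $y(v)$ in $\mathcal F^+$ is the vector $(a_i(v))_{i\in I}$. Let $P_\pm$ be its law given $y(v)=\pm1$, and let $\Lambda=dP_-/dP_+$. For any $\beta\ge1$, Bayes' rule and the inequality $(t-1)_+\le t^\beta$ show that the expectation of $(-\mathbb E[y(v)\mid\mathcal F^+])_+$ is
$$\mathbb E_{P_+}\big(\nu\Lambda-(1-\nu)\big)_+\le\Big(\frac\nu{1-\nu}\Big)^\beta\,\mathbb E_{P_+}\Lambda^\beta.\tag{2}$$

Under $P_+$, $\Lambda$ is a product of $|I|$ independent factors of the form $\Lambda_i=1-2\gamma\alpha a_i(v)/(1+\gamma a_i(v))$. Each has mean $1$ and satisfies $|\Lambda_i-1|\le4\gamma\alpha$. By Hoeffding's lemma,
$$\mathbb E_{P_+}\Lambda_i^\beta\le\mathbb E_{P_+}e^{\beta(\Lambda_i-1)}\le e^{8\beta^2\gamma^2\alpha^2}.$$

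Take $\beta=2\ell$ in part (a) and $\beta=2$ in part (b), so that $\beta\gamma\alpha\le1$. Now average over the features. The size $|I|$ is at most a $\mathrm{Bin}(n,p)$ variable, and $e^{8t}-1\le e^8t$ on $[0,1]$. Hence the average of $\mathbb E_{P_+}\Lambda^\beta$ is at most $\exp(e^8np\beta^2\gamma^2\alpha^2)$. The quantity $np\beta^2\gamma^2\alpha^2$ is at most $1600c\ell$ in part (a) and at most $16c\ell$ in part (b). So this average is at most $\varepsilon^{-1/2}$.

Finally, $(\nu/(1-\nu))^\beta$ equals $4^{-2\ell}\le\varepsilon^2$ in part (a) and is at most $9\varepsilon^2$ in part (b). Thus the right side of (2) averages to at most $9\varepsilon^{3/2}$. Points that occur in $S$ contribute at most $2n/|V|$ to $\Gamma$. ∎

## C Proofs for the upper bound

**Proof of Theorem 3.** We use the following lemma, proved afterwards.

**Lemma 9.** *Fix $h\in\mathcal H$ and $j\in[J]$. With probability at least $1-e^{-k/56}$, some $g\in\mathcal G_j$ satisfies $\mu(g\ne h)\le\rho_j$.*

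Fix a $\kappa$-optimal $h\in\mathcal H$. With probability at least $1-\delta/3$, there are $g_j^*\in\mathcal G_j$ with $\mu(g_j^*\ne h)\le\rho_j$ for all $0\le j\le J$. The case $j=0$ is trivial. Condition on an outcome of Steps 1–3 for which this holds. Since $|\mathcal G_j|\le(R_j+1)^k$, we have
$$A_j:=\ln\frac{3J|\mathcal G_{j-1}||\mathcal G_j|}{\delta}\le7k+\frac{32km\kappa^2}{\rho_j}.$$

*No sequence has an inflated score.* For $(g,g')\in\mathcal G_{j-1}\times\mathcal G_j$, let $Z=y(g'(x)-g(x))/2$, so that $Z^2=\mathbb I\{g(x)\ne g'(x)\}$. Since $\lambda_j\le1/2$, we have $e^{\lambda_jZ-\lambda_j^2Z^2}\le1+\lambda_jZ$, and the right side has expectation at most $e^{\lambda_j\mathbb EZ}$. Apply Markov's inequality to the product over the $n_0$ examples and take a union bound. With probability at least $1-\delta/3$, for all $j$ and all such pairs,
$$\mathbb EZ\ge\widehat{\mathbb E}Z-\lambda_j\widehat{\mathbb E}Z^2-\frac{A_j}{\lambda_jn_0}.$$
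By the choice of $n_0$,
$$2\sum_j\frac{A_j}{\lambda_jn_0}=\frac{2J}{\kappa n_0}\sum_j\rho_jA_j\le\frac{2J(7k+32kJm\kappa^2)}{\kappa n_0}\le4\kappa .$$
Summing along any sequence $(g_0,\dots,g_J)$ therefore gives
$$\operatorname{corr}_{\mathcal D}(g_J)-\operatorname{corr}_{\mathcal D}(\mathbf 1)\ge\operatorname{score}(g_0,\dots,g_J)-4\kappa.\tag{3}$$

*One sequence has a high score.* We have $\mu(g^*_j\ne g^*_{j-1})\le3\rho_j$ and $\operatorname{corr}_{\mathcal D}(g_J^*)\ge\operatorname{corr}_{\mathcal D}(h)-8\kappa$. So the expected score of $(g_j^*)$ is at least $\operatorname{corr}_{\mathcal D}(h)-\operatorname{corr}_{\mathcal D}(\mathbf 1)-14\kappa$. Since $\sum_j\lambda_j\le1/2$, this score is an average of IID variables in $[-3,2]$. As $n_0\ge13\ln(3/\delta)/\kappa^2$, Hoeffding's inequality shows that it falls more than $\kappa$ below its mean with probability at most $\delta/3$.

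The selected sequence scores at least as high. By (3), its last member has correlation at least $\operatorname{corr}_{\mathcal D}(h)-19\kappa$, and so is $\varepsilon$-optimal. The algorithm uses $km+n_0$ examples and $kR_J\le10ke^{8m\kappa}\le10ke^{\varepsilon m}$ calls.

If $\mathcal B$ is finite, then $|\mathcal G_J|\le(|\mathcal B|+1)^k$. Take instead $n_0=\lceil2\kappa^{-2}(k\ln(|\mathcal B|+1)+\ln(6/\delta))\rceil$, and output the member of $\mathcal G_J$ with the largest empirical correlation. With probability at least $1-\delta/3$, all these empirical correlations are accurate to within $\kappa$. The output is then $11\kappa$-optimal. ∎

**Proof of Lemma 9.** Put $\rho=\rho_j$ and $\eta=\gamma/4$. For the analysis only, we scan the blocks in order and build a sum $F$, starting from $0$ and adding at most one hypothesis per block. Define the potential
$$\Psi(F)=\min_{\theta\in\mathbb R}\Big\{\mathbb E_\mu\ln\big(1+e^{\theta-\eta hF}\big)-\rho\theta\Big\}.$$
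Since $F$ is bounded and $0<\rho<1$, the minimum is attained. At the minimizer, the weight $w=1/(1+e^{\eta hF-\theta})$ has mean $\rho$.

Call $b$ *useful* if $\mathbb E_\mu[whb]\ge\gamma\rho/2$. For useful $b$, keeping $\theta$ fixed gives
$$\Psi(F+b)-\Psi(F)\le\mathbb E_\mu\ln\big(1+w(e^{-\eta hb}-1)\big)\le-\eta\,\mathbb E_\mu[whb]+\eta^2\rho\le-\frac{\gamma^2\rho}{16}.$$
Taking $\theta=\ln\rho$ shows that $\Psi(0)\le\rho\ln(e/\rho)$. Hence $\Psi(F)<0$ after $T$ or more useful additions. If $\mu(hF\le0)\ge\rho$, then $\Psi(F)\ge\inf_\theta\rho(\ln(1+e^\theta)-\theta)\ge0$. So $T$ useful additions ensure that $\mu(\operatorname{sign}F\ne h)<\rho$.

We claim that, given the earlier blocks and their answers, one of $b_{t,1},\dots,b_{t,R_j}$ is useful for the current $F$ with probability at least $1/7$. We add one such hypothesis whenever it exists. The number of additions then dominates $\mathrm{Bin}(k,1/7)$. By the Chernoff bound, it is at least $k/14\ge T$ except with probability $e^{-k/56}$, which proves the lemma.

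To prove the claim, let $f=(2\kappa/\rho)wh$. This takes values in $[-1,1]$ because $\rho\ge2\kappa$. Let $\mathcal D_f$ have marginal $\mu$ and conditional label mean $f$. Then $\operatorname{corr}_{\mathcal D_f}(h)=2\kappa$, and $b$ is useful exactly when $\operatorname{corr}_{\mathcal D_f}(b)\ge\gamma\kappa$. The tolerance of $\mathcal W$ is $\gamma\kappa$, so on $\mathcal D_f^m$ it returns a useful hypothesis with probability at least $2/3$.

The current block $(x_1,\dots,x_m)$ is independent of $f$. Given the block, let $P_f$ be the probability of a useful answer when the labels are independent with means $f(x_i)$. Let $P_0$ be the same probability for fair labels. The likelihood ratio $\prod_i(1+\hat y_if(x_i))$ has second moment $\prod_i(1+f(x_i)^2)$ under fair labels. By Cauchy–Schwarz,
$$P_0\ge P_f^2\exp\Big(-\sum_if(x_i)^2\Big).$$

By Markov's inequality, $P_f<1/3$ with probability at most $1/2$. Since $\mathbb E_\mu f^2\le4\kappa^2/\rho$, the sum $\sum_if(x_i)^2$ exceeds $16m\kappa^2/\rho$ with probability at most $1/4$. So $P_0\ge1/R_j$ with probability at least $1/4$ over the block. In that case, one of the $R_j$ independent labelings succeeds with probability at least $1-1/e$. The claim follows because $(1-1/e)/4>1/7$. ∎

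## D Proof for known marginals

**Proof of Theorem 5.** Put $\ell=\ln(1/\varepsilon)$, $L=\ln(1/\gamma\varepsilon)$, $M=4\sqrt\ell$ and $M'=4\sqrt L$. Let
$$N=\Big\lfloor\frac{c_1m}{\gamma^2\varepsilon^2\ell^2L}\Big\rfloor$$
for a small absolute constant $c_1$. For small $\varepsilon_*$, we have $N\ge m$. Inner products $\langle\cdot,\cdot\rangle$ are now in $L_2(\mu)$, and $\operatorname{clip}$ denotes truncation to $[-1,1]$. For a unit vector $u$ and $t\ge1$, integrating Hoeffding's tail bound gives
$$\mathbb E(|u\cdot x|-t)_+\le2e^{-t^2/2},\qquad\mathbb E((u\cdot x)^2-t^2)_+\le4e^{-t^2/2}.\tag{4}$$

**The instance.** Draw $w$ uniformly from $\{\pm N^{-1/2}\}^N$ and set $z(x)=\operatorname{clip}(w\cdot x/M)$. Then $\mathbb Ez=0$, and $\sigma^2=\mathbb Ez^2$ does not depend on $w$. By (4),
$$\frac1{2M^2}\le\sigma^2\le\frac1{M^2},\qquad\mathbb E\Big|z-\frac{w\cdot x}M\Big|\le\varepsilon^8 .$$
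Under $\mathcal D$, the label has conditional mean $f^*=z/2+\sigma^2/4$.

Let $\alpha=16\varepsilon/\sigma^2\le32\varepsilon M^2\le1$. Independently for each $x$, set $h^*(x)=-1$ with probability $\alpha(1-z(x))/2$, and $h^*(x)=1$ otherwise. Take $\mathcal H=\{h^*\}$. Given $w$, the mean of $h^*$ is $h^\circ=1-\alpha+\alpha z$. Put $\psi=h^*-h^\circ$.

Given $w$, the gap $\langle h^*-1,f^*\rangle$ has mean $\alpha\sigma^2/4=4\varepsilon$ and variance at most $2^{-N}$. So with probability at least $0.99$,
$$\operatorname{corr}_{\mathcal D}(h^*)\ge\operatorname{corr}_{\mathcal D}(\mathbf 1)+3\varepsilon.\tag{5}$$

**The weak learner.** On inputs of length other than $m$, $\mathcal W$ returns $\mathbf 1$. Otherwise it splits the input into halves of size $s=m/2$ and computes $\hat w=s^{-1}\sum_{i\le s}\hat y_ix_i$. The candidates are the classifiers $\operatorname{sign}(\hat w\cdot x-t)$ for $t\in\mathbb R$, which include $\pm\mathbf 1$. The alarm is raised, and $h^*$ is added as a candidate, if $x_1,\dots,x_s$ are distinct and $\sum_{i\le s}\hat y_i\psi(x_i)\ge s\varepsilon/200$. The learner returns the best candidate on the second half, with a fixed tie-breaking rule.

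**Validity.** Fix any $w$, any $h^*$ and any conditional label mean $f$. Put $\eta=\gamma\varepsilon/100$, and let $B\ge|\langle1,f\rangle|$ be the largest correlation of a candidate. Given the first half, the candidates have VC dimension at most $2$. By the VC uniform convergence bound, for large $C$ the output has correlation at least $B-2\eta$ with probability at least $0.99$. Since $5\eta=\gamma\varepsilon/20$, it suffices to show that $B\ge\gamma\langle h^*,f\rangle-3\eta$ with probability at least $0.98$.

Suppose first that $\langle\psi,f\rangle\ge\varepsilon/100$. Chebyshev's inequality and the collision bound $s^22^{-N}$ show that the alarm is raised with probability at least $0.98$. Then $B\ge\max\{0,\langle h^*,f\rangle\}$, which suffices.

Otherwise, let $\varphi=\mathbb E[f(x)x]$, so that $\|\varphi\|\le1$. Since $\langle z,f\rangle\le\|\varphi\|/M+\varepsilon^8$,
$$\gamma\langle h^*,f\rangle\le\gamma|\langle1,f\rangle|+\frac{\gamma\alpha\|\varphi\|}M+2\eta\le\frac B2+32\gamma\varepsilon M\|\varphi\|+2\eta .$$
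It remains to prove that
$$32\gamma\varepsilon M\|\varphi\|\le B/2+\eta.\tag{6}$$

This is immediate if $\|\varphi\|\le1/(3200M)$, so assume the contrary. The variable $\hat w\cdot\varphi$ has mean $\|\varphi\|^2$ and variance at most $\|\varphi\|^2/s$. Also $\mathbb E\|\hat w\|^2\le1+N/s\le3N/m$. By the inequalities of Chebyshev and Markov, with probability at least $0.98$ we have both $\hat w\cdot\varphi\ge\|\varphi\|^2/2$ and $\|\hat w\|^2\le300N/m$. For small $c_1$, the unit vector $u=\hat w/\|\hat w\|$ then satisfies
$$u\cdot\varphi\ge\frac{\|\varphi\|}{35\cdot3200M}\sqrt{\frac mN}\ge64\gamma\varepsilon MM'\|\varphi\|.$$
The average of $\operatorname{sign}(u\cdot x-t)$ over uniform $t\in[-M',M']$ is $\operatorname{clip}(u\cdot x/M')$. By (4), therefore, $B\ge u\cdot\varphi/M'-(\gamma\varepsilon)^8$. This implies (6).

**The booster fails.** In the blind run, $h^*$ is never made a candidate. Given $w$, the sample and the booster's coins, the queries of this run are fixed. The values $\psi(x)$ are independent and centered, with $|\psi(x)|\le2$ and variance at most $4\alpha$. By Bernstein's inequality, each query raises the alarm with probability at most
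$$\exp\Big(-\frac{s(\varepsilon/200)^2}{8\alpha+\varepsilon/150}\Big)\le e^{-c_2\varepsilon m/\ell},$$
where $c_2>0$ is absolute. For $c\le c_2/2$ and small $\varepsilon_*$, the real and blind runs coincide with probability at least $0.99$.

Now condition only on the booster's coins and all sampled features, which are independent of $w$. The blind learner does not depend on $w$ or $h^*$. So with $n$ labels, the blind run has at most $2^n$ possible outputs $g$.

For each such $g$, let $A=\{g=-1\}$ and $a=\mathbb E[\mathbb I_A(x)\,x]$. Applying (4) in the direction of $a$ gives $\|a\|\le M\mu(A)+2\varepsilon^8$. By Hoeffding's inequality over $w$, we have $-w\cdot a\le\sigma^2\|a\|/2$ for all these outputs, except with probability $2^ne^{-N\sigma^4/8}$. Since $\sigma^4\ge1/(1024\ell^2)$, the assumed bound on $n$ gives $n\le N\sigma^4/16$ for small $c$. The exceptional probability is then at most $e^{-N\sigma^4/16}\le0.01$. Outside this event,
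$$\operatorname{corr}_{\mathcal D}(g)-\operatorname{corr}_{\mathcal D}(\mathbf 1)=-\mathbb E[\mathbb I_Az]-\frac{\sigma^2\mu(A)}2\le\frac{\sigma^2\|a\|}{2M}+\varepsilon^8-\frac{\sigma^2\mu(A)}2\le2\varepsilon^8 .$$
Together with (5), this shows that the booster fails with probability at least $0.97$ over the instance and the run. Averaging gives a fixed instance on which it fails with probability at least $0.9$. ∎
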